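# Following Every Pose Path over a Ball Takes Seven Joints with an Endless Tool Roll and Eight with a Limited One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinematic pose controllers treat the end-effector of a manipulator as a free rigid body. We determine how many joints this model requires. The task is to follow, in real time and with bounded joint rates, every bounded-speed pose path whose position stays in a given ball. The orientation and the duration are unrestricted. We consider arms whose last joint rolls the tool about an axis through the tool point, and we disregard collisions. The minimum is seven joints if this last joint can turn endlessly, and eight if it has limits. Whether the other joints have limits makes no difference. Both minima are attained by explicit revolute arms whose limited joints stay within two turns of zero. They are driven by a hysteresis law that avoids singularities, joint limits and chattering under small measurement and actuation errors.

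## 1. Introduction

Kussaba, Figueredo, Ishihara and Adorno [1], building on the attitude controller of [2], showed that hysteresis stabilizes the pose of a rigid body globally and robustly. Their controller returns a twist, and they apply it to a manipulator by regarding the end-effector as a body that can execute any twist. Much of task-space control takes the same step.

A manipulator can refuse a twist for two reasons. It may be at a singularity, or a joint may have reached its limit. The second difficulty is cumulative, because a tool that keeps turning winds up the joints behind it. The usual remedy is a seventh joint [3], whose self-motion is used to steer away from both dangers.

Topology leaves room for such a remedy. The group $\mathrm{Spin}(3)$ is simply connected, and in the plate trick an arm with limited joints turns an object forever. However, the plate trick is one rehearsed motion. A manipulator serving a feedback law or a human operator must follow every motion, without knowing it in advance. This paper determines how many joints that takes.

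### *Contributions*

We consider manipulators that end in a *roll joint*, that is, a revolute joint whose axis contains the tool point. The position ranges over a ball and the orientation is free. The model is kinematic and ignores collisions.

1. **Seven joints never suffice if the roll joint is limited** (Theorem 4 and Corollary 5). This holds for every geometry and all finite limits, even if the other six joints are endless. For each compact set of nonsingular configurations, one rotation path defeats even a planner that knows the path in advance.
2. **Eight revolute joints suffice, all of them limited** (Lemma 14).
3. **Seven revolute joints suffice if the roll joint alone is endless** (Lemma 12). Six joints never do, by a classical argument.
4. Both arms are driven by one form of hybrid control law (Theorem 8). Through it, the controller of [1] acts on the end-effector exactly as on a free body, for as long as the position stays in the ball (Corollary 9).

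Theorem 15 collects the exact counts.

### *Notation*

| Symbol | Meaning |
|---|---|
| $\mathcal S^2$, $\mathcal S^3$ | unit pure quaternions, unit quaternions |
| $\underline S$ | unit dual quaternions |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $J^{+}$ | Moore–Penrose inverse of $J$ |
| $R_x,R_y,R_z$ | rotation matrices about the coordinate axes |

## 2. Preliminaries

### 2.1. Quaternions

Pure quaternions are identified with $\mathbb R^3$. Put $X(t)=\cos(t/2)+\hat\imath\sin(t/2)$, and define $Y(t)$ and $Z(t)$ likewise with $\hat\jmath$ and $\hat k$. The *tool axis* of an orientation $r\in\mathcal S^3$ is $r\hat kr^*$. The map $r\mapsto r\hat kr^*$ is the Hopf fibration $\mathcal S^3\to\mathcal S^2$. Its fibres are the circles $\{rZ(t):t\in\mathbb R/4\pi\mathbb Z\}$.

### 2.2. Dual quaternions

The pose with position $p$ and orientation $r$ is $\underline q=r+\frac{\varepsilon}{2}pr$, which we also write as $(p,r)$. A translation is $T(v)=1+\frac\varepsilon2v$. The body twist $\underline\omega\in\mathbb R^6$ of a path is defined by
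$$\dot{\underline q}=\tfrac12\,\underline q\,\underline\omega .\tag{1}$$

### 2.3. Description of manipulator motion and topological constraints

A *manipulator* with $n$ joints is a smooth map $f:Q\to\underline S$, where $Q=Q_1\times\dots\times Q_n$. Joint $i$ is *limited* if $Q_i=\mathbb R$ and *endless* if $Q_i=\mathbb R/4\pi\mathbb Z$. Motions will be confined to compact subsets of $Q$, which imposes finite limits on the limited joints only. Serial chains of revolute, prismatic and helical joints are special cases.

The Jacobian is defined by $\underline\omega=J(\theta)\dot\theta$. A configuration is *regular* if $J$ has rank six there. A *self-motion* is a continuous path in $Q$ along which $f$ is constant. The manipulator *ends in a roll joint* if
$$f(x,\theta_n)=f(x,0)\,Z(\theta_n),\qquad x=(\theta_1,\dots,\theta_{n-1}).\tag{2}$$

Throughout, $W\subset\mathbb R^3$ is a closed ball of positive radius and $\mathcal W=W\times\mathcal S^3$.

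**Definition 1.** The manipulator *follows* $W$ if there are a compact set $K\subset Q$, a point $\theta^0\in K$ with $f(\theta^0)\in\mathcal W$, a constant $C$, and a rule with the following properties.

- To each piecewise smooth reference $\underline q:[0,\infty)\to\mathcal W$ with $\underline q(0)=f(\theta^0)$ and $\|\underline\omega\|\le1$, the rule assigns a $C$-Lipschitz path $\theta:[0,\infty)\to K$ with $\theta(0)=\theta^0$ and $f\circ\theta=\underline q$.
- For each $t$, the restriction $\theta|_{[0,t]}$ depends only on $\underline q|_{[0,t]}$.

The obstruction rests on two lemmas. The first is a low-dimensional form of a theorem of Gottlieb [4], stated in [5, Theorem 3.5].

**Lemma 2.** *Let $E$ be a nonempty compact manifold without boundary, of dimension three or four. No submersion $E\to\mathcal S^3$ factors continuously through a product of lines and circles.*

*Proof.* By Theorem 16 in the Appendix, the submersion is a fibre bundle. Its fibre has dimension at most one, so its $\pi_2$ vanishes. Hence $\pi_3(E)\to\pi_3(\mathcal S^3)=\mathbb Z$ is onto. A product of lines and circles has $\pi_3=0$. ∎

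**Lemma 3.** *Let $\mathcal Y\to\mathcal B$ be a local diffeomorphism of Hausdorff manifolds, with $\mathcal B$ nonempty. Suppose that no component of $\mathcal Y$ is compact. For each compact $L\subset\mathcal Y$, some piecewise smooth path $[0,1]\to\mathcal B$ has no continuous lift contained in $L$.*

*Proof.* Fix a point of $\mathcal B$. Only finitely many points $y_1,\dots,y_m$ of $L$ lie above it. If there are none, take the constant path.

The component of $y_i$ is closed and noncompact, so some smooth path from $y_i$ leaves $L$. Let $\beta_i$ be its projection. Consider the path that traverses $\beta_1$ forward and backward, then $\beta_2$ forward and backward, and so on.

A lift in $L$ starts at some $y_i$. Because $\mathcal Y$ is Hausdorff, a lift is determined by its value at one time. The lift therefore retraces itself on each return trip, and it is back at $y_i$ when $\beta_i$ begins. It then follows the chosen path out of $L$, a contradiction. ∎

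**Theorem 4.** *Suppose that $n\le6$, or that $n=7$ and the manipulator ends in a limited roll joint. Let $p_0\in\mathbb R^3$, and let $K$ be a compact set of regular configurations. Then there are $\alpha>0$ and a piecewise smooth path $r_d:[0,1]\to\mathcal S^3$ such that no continuous $\theta:[0,1]\to K$ keeps $f(\theta(t))$ within $\alpha$ of $(p_0,r_d(t))$ for all $t$.*

*Proof.* We first reduce to exact following. Let $\widetilde K$ be a compact neighborhood of $K$ consisting of regular configurations. For $\theta\in K$, the map $v\mapsto f(\theta+J(\theta)^Tv)$ has invertible derivative at $0\in\mathbb R^6$. Its local inverse is defined on a ball of uniform radius about $f(\theta)$ and depends continuously on $\theta$. Thus, for some $\alpha$ independent of the reference, a path in $K$ that follows within $\alpha$ can be corrected to a path in $\widetilde K$ that follows exactly. It suffices to exclude exact following for every $K$.

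If $n\le5$, then $K$ is empty. If $n=6$, the regular configurations with position $p_0$ form a three-manifold on which the orientation is a local diffeomorphism. By Lemma 2 this manifold has no compact component, so Lemma 3 applies.

Let $n=7$, and write $f(x,0)=(p(x),r(x))$. By (2), regularity does not depend on $\theta_7$. The set $M$ of regular $x$ with $p(x)=p_0$ is a three-manifold, and
$$(x,\theta_7)\mapsto r(x)Z(\theta_7)\tag{3}$$
is a submersion $M\times\mathbb R\to\mathcal S^3$. Hence the tool axis $b=r\hat kr^*:M\to\mathcal S^2$ is a submersion.

Call the components of the fibres of $b$ *leaves*. Each leaf is a line or a circle, and $r$ maps it into a Hopf circle. Call a leaf *spinning* if it is a circle and this map has nonzero degree. Let $O$ be the union of the spinning leaves.

*Step 1: the space of spinning leaves has no compact component.*

Let $\Gamma$ be a spinning leaf, and choose a smooth retraction of a neighborhood onto $\Gamma$. Together with $b$, the retraction gives a map that is a local diffeomorphism along $\Gamma$ and is injective on $\Gamma$. It therefore identifies a neighborhood of $\Gamma$ with $\Gamma\times D$, where $D\subset\mathcal S^2$ is an open disc and $b$ is the projection.

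Each $\Gamma\times\{\beta\}$ is a leaf, and it is spinning by homotopy invariance of the degree. Shrinking $D$ gives disjoint neighborhoods of this kind for distinct leaves. So $O$ is open, and its space of leaves $\mathcal Y$ is a Hausdorff surface. Moreover, $O\to\mathcal Y$ is a circle bundle, and $b$ induces a local diffeomorphism $\mathcal Y\to\mathcal S^2$.

Above a compact component of $\mathcal Y$ would lie a compact open subset $E$ of $M$. Then (3) would define a submersion $E\times\mathbb R/4\pi\mathbb Z\to\mathcal S^3$ that factors through $Q_1\times\dots\times Q_6\times\mathbb R/4\pi\mathbb Z$. Lemma 2 forbids this.

*Step 2: a fast roll confines the manipulator to a compact subset of $O$.*

Let $K'\subset M$ be the projection of $K\cap\{p=p_0\}$, which is compact. Fix $\beta_0\in\mathcal S^2$ and a section $\sigma$ of the Hopf fibration near $\beta_0$. When $b(x)$ is near $\beta_0$, write
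$$r(x)=\sigma(b(x))\,Z(\gamma(x)),\qquad\gamma(x)\in\mathbb R/4\pi\mathbb Z .$$

The compact set $K'\cap b^{-1}(\beta_0)$ meets finitely many leaves. It splits into disjoint compact sets $K_1$ and $K_0$, contained in the spinning and the non-spinning leaves respectively.

On each non-spinning leaf, $\gamma$ has a continuous real-valued lift. It thus has one on $K_0$. It also has one near $K_0$: extend the lift by Tietze's theorem and correct the small difference from $\gamma$. Choose disjoint open sets $O_0\supset K_0$ and $O_1\supset K_1$ such that $\gamma$ has a bounded continuous real lift on $O_0$, and $O_1$ has compact closure in $O$. By compactness of $K'$, the point $\beta_0$ has an open neighborhood $U$ with
$$K'\cap b^{-1}(U)\subset O_0\cup O_1 .$$
Cover $\mathcal S^2$ by finitely many such sets $U$. Let $L\subset O$ be the union of the closures of the corresponding sets $O_1$.

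Now take any piecewise smooth $\beta:[0,1]\to\mathcal S^2$, lift it to a piecewise smooth path $r_0$ in $\mathcal S^3$, and put
$$r_d(t)=r_0(t)\,Z(\Lambda t).\tag{4}$$
We claim that, for large $\Lambda$, every continuous path $(x,\theta_7)$ in $K$ with pose $(p_0,r_d)$ has $x(t)\in L$ for all $t$.

Divide $[0,1]$ into finitely many intervals, each mapped by $\beta$ into one of the sets $U$. On such an interval write $r_0=\sigma(\beta)Z(\gamma_0)$, with $\gamma_0$ real and continuous. Then
$$\gamma(x(t))+\theta_7(t)\equiv\gamma_0(t)+\Lambda t\pmod{4\pi}.$$
By connectedness, $x(t)$ stays in $O_0$ or stays in $O_1$ on this interval. In the first case the real lifts of the two sides differ by a constant. The left side is bounded independently of $\Lambda$ and of the path, because $\theta_7$ is bounded on $K$. This is impossible for large $\Lambda$, which proves the claim.

*Step 3: conclusion.*

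By Step 1 and Lemma 3, some path $\beta$ has no lift to the image of $L$ in $\mathcal Y$. By Step 2, the corresponding reference (4), with $\Lambda$ large, cannot be followed in $K$. ∎

**Corollary 5.** *No manipulator with at most six joints follows $W$. Neither does any manipulator with seven joints that ends in a limited roll joint.*

*Proof.* Suppose that a rule as in Definition 1 exists, and let $p_0$ be the center of $W$. Let $\theta(t)$ be a configuration produced by the rule at a time when the position is $p_0$.

The reference can be continued from time $t$, for a short while, with any constant unit twist $\underline\omega$. By causality, this does not change $\theta(t)$. A limit point $v$ of the right difference quotients of the resulting joint path satisfies $\|v\|\le C$ and $J(\theta(t))v=\underline\omega$. Hence $\theta(t)$ belongs to
$$\{\theta\in K:\ J(\theta)J(\theta)^T\succeq C^{-2}I\},$$
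which is a compact set of regular configurations.

Apply Theorem 4 to this set. Consider a reference that moves to $(p_0,r_d(0))$, traverses $(p_0,r_d)$ at speed at most one, and stops. The rule cannot follow it. ∎

**Remark 6.** Suppose that the last joint is revolute and limited, but that the tool point lies at distance $\ell$ from its axis. Corollary 5 still holds if the radius of $W$ exceeds $\ell$. To see this, take the nearest point of the axis as the tool point and shrink the radius by $\ell$.

## 3. Prior work on redundancy resolution

Gottlieb [4] proved that every smooth map from a torus to $SO(3)$ or $SE(3)$ has singularities and has no continuous right inverse. Baker and Wampler [6] showed that cyclic tracking algorithms, which lift closed paths to closed paths, amount to inverse functions. Such algorithms therefore cannot cover all orientations. Pavešić [5] surveys this theory, and the case $n\le6$ of Theorem 4 belongs to it.

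These obstructions apply to any number of revolute joints, so they do not separate seven from eight. A controller with memory need not be cyclic, and need not stay on a closed submanifold. The new point in Theorem 4 is that a limit on the roll joint forces a seven-joint arm onto spinning leaves, among which it has no further choice.

On the constructive side, four-axis wrists have long been used to avoid singularities [7]. Elias and Wen [8, Section 4] note that such a wrist can follow a given trajectory without singularities by a non-cyclic motion. A count of seven is thus expected when joint limits are ignored. Lemma 12 shows that one endless joint is enough, and Corollary 5 shows that it must be the roll joint.

For limited joints, the closest work we know is Holroyd's spinor linkage [9]. It has twelve hinges, each with a range of $90^\circ$, and spins a body endlessly about one fixed axis. Holroyd asks how many hinges, of what ranges, such a motion needs. We treat the task in which every motion must be available. Our ranges are larger than his, and our links may pass through each other.

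The control law below combines three known ideas: null-space motion added to the pseudoinverse solution [10], hysteresis [1, 2], and a finite collection of maneuvers leading back to a safe region, as in throw-and-catch control [11]. The work lies in finding arms for which the maneuvers exist.

## 4. Kinematic hybrid control law for robust pose following

Let $N\subset Q$ be an open set of regular configurations. Let $H\subset N$ be a compact *home set* with $f(H)=\mathcal W$, and put $d(\theta)=\operatorname{dist}(\theta,H)$.

We say that $(N,H)$ has the *return property* if there is $\delta>0$ such that $\{d\le5\delta\}\subset N$ and each point of
$$P=\{\theta:\ d(\theta)\le5\delta,\ f(\theta)\in\mathcal W\}$$
can be joined to $H$ by a self-motion in $N$. We assume this throughout the section.

**Lemma 7.** *There are a compact set $K$ with $\{d\le5\delta\}\subset K\subset N$ and, for $j=1,\dots,m$, points $\theta^j$, radii $s_j>0$ and smooth vector fields $V_j$ on $N$, such that:*

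1. *the open balls with centers $\theta^j$ and radii $s_j$ cover $P$;*
2. *$JV_j=0$;*
3. *every solution of $d\theta/d\tau=V_j(\theta)+w(\tau)$ with $\|w\|\le s_j$ that starts within $3s_j$ of $\theta^j$ stays in the interior of $K$ for $0\le\tau\le1$, and has $d(\theta)<\delta$ at $\tau=1$.*

*Proof.* Let $\theta\in P$. The fibres of $f|_N$ are submanifolds. So, unless $\theta\in H$, a smooth embedded arc in one fibre, parametrized by $[0,1]$, joins $\theta$ to $H$. Extend its velocity to a vector field with compact support in $N$, and project this field orthogonally onto $\ker J$. If $\theta\in H$, take the zero field.

The time-one flow carries $\theta$ to $H$. By Grönwall's inequality, property 3 holds for some radius and some compact neighborhood of the trajectory. Since $P$ is compact, finitely many of the resulting balls cover it. Let $K$ be the union of $\{d\le5\delta\}$ and the corresponding neighborhoods. ∎

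Put $V_0=0$. The controller has a logic state $h\in\{0,\dots,m\}$, and converts a commanded twist $\underline\omega$ into the joint velocity
$$\dot\theta=J^{+}(\theta)\,\underline\omega+\lambda\|\underline\omega\|\,V_h(\theta)+\Delta .\tag{5}$$
Here $\lambda$ is a gain and $\Delta$ is a measurable disturbance. Switching uses a measurement $\hat\theta=\theta+e$, with $e$ continuous. In the formalism of [12], the logic is
$$\begin{array}{lll}
h=0: & \text{flow if } d(\hat\theta)\le4\delta, & \text{jump if } d(\hat\theta)\ge4\delta,\ \text{ with } h^+\in\{j:\operatorname{dist}(\hat\theta,\theta^j)\le2s_j\};\\[2pt]
h\ge1: & \text{flow if } d(\hat\theta)\ge2\delta, & \text{jump if } d(\hat\theta)\le2\delta,\ \text{ with } h^+=0 .
\end{array}\tag{6}$$

**Theorem 8.** *Suppose that $(N,H)$ has the return property. There are $\lambda,\alpha,C>0$ such that the following holds for every locally bounded measurable $\underline\omega$, whenever $\|e\|\le\alpha$ and $\|\Delta\|\le\alpha\|\underline\omega\|$.*

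*Each solution of (5)–(6) that starts with $h=0$ and $d(\theta)\le3\delta$ can be continued for as long as $f(\theta)\in\mathcal W$. During that time it stays in $K$, satisfies $\|\dot\theta\|\le C\|\underline\omega\|$, and makes at most*
$$1+\frac C\delta\int_0^t\|\underline\omega\|$$
*jumps up to time $t$. The twist of the end-effector is $\underline\omega+J\Delta$. In particular, the manipulator follows $W$.*

*Proof.* Put $s=\min_js_j$, and choose
$$\alpha=\min\{1,\ s,\ \delta/2\},\qquad\lambda=\frac{1+\max_K\|J^+\|}{s}.$$

A stay in mode $0$ that begins with $d(\theta)\le3\delta$ begins with $d(\hat\theta)<4\delta$. During the stay $d(\hat\theta)\le4\delta$, so $\theta\in P$. The stay can end only when $d(\hat\theta)=4\delta$. At that moment, property 1 of Lemma 7 shows that the set of admissible values of $h^+$ is nonempty. For every admissible value $j$, the true configuration is within $3s_j$ of $\theta^j$.

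In mode $j$, use the parameter $\tau=\lambda\int\|\underline\omega\|$, measured from the jump. The configuration is constant whenever $\tau$ is. Equation (5) becomes $d\theta/d\tau=V_j+w$, where $\|w\|\le s_j$ while $\theta\in K$. By property 3, the solution stays in $K$ for $\tau\le1$. At $\tau=1$ it would have $d(\hat\theta)<2\delta$, so it cannot flow that far in mode $j$. If the stay ends, it does so with $d(\hat\theta)=2\delta$. Then $d(\theta)\le3\delta$, and the argument repeats.

The rate bound follows from compactness of $K$. Between consecutive jumps, $d(\theta)$ changes by at least $2\delta-2\alpha\ge\delta$. This gives the bound on the number of jumps. The solution thus neither leaves $K$ nor accumulates jumps, so it can be continued. The formula for the twist follows from $JJ^+=I$ and $JV_h=0$.

Finally, take $e=0$ and $\Delta=0$, start in $H$, and always select the smallest admissible $h^+$. By uniqueness of solutions of (1), $f(\theta)$ equals the reference. This is a rule as in Definition 1. ∎

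**Corollary 9.** *In the setting of Theorem 8, let $e=0$ and $\Delta=0$. Let $\underline\omega$ be generated by the hybrid controller of [1] from the error $\underline q_d^*f(\theta)$, where $\underline q_d=(p_d,r_d)$ is a set-point. Suppose that $W$ contains the closed ball centered at $p_d$ that passes through the initial position. Then $f(\theta)$ converges to $\{\pm\underline q_d\}$ and $\theta$ stays in $K$.*

*The same $K$ serves for an unlimited sequence of set-points, provided that each satisfies this condition when it is issued.*

*Proof.* By Theorem 8, the error obeys the free-body closed loop of [1] while the position is in $W$. Write the error as $\eta+\mu+\varepsilon(\eta'+\mu')$. The closed-loop equations in the proof of [1, Theorem 3] give
$$\frac{d}{dt}\big(\eta'^2+\|\mu'\|^2\big)=-k_2\eta^2\big(\eta'^2+\|\mu'\|^2\big)\le0,$$
where $k_2>0$ is the translational gain. Since $\eta'^2+\|\mu'\|^2=\|p-p_d\|^2/4$, the position never leaves $W$. By [1, Theorems 3 and 6], the set $\{\pm1\}$ is globally asymptotically stable for the free-body loop. The last claim holds because Theorem 8 allows an arbitrary commanded twist. ∎

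**Remark 10.** Evaluating (5) at $\hat\theta$ instead of $\theta$ adds a term of size $O(\|e\|)\|\underline\omega\|$. For small noise, this term can be absorbed in $\Delta$.

The geometry may also be perturbed. Let $\tilde f$ be smooth and $C^1$-close to $f$ near $K$. Use $\tilde J^+$ in (5), and project $V_h$ onto $\ker\tilde J$. This is again an admissible disturbance. So, given a smaller concentric ball, every sufficiently close $\tilde f$ follows it.

## 5. Minimal manipulators

Both arms begin with the same four revolute joints,
$$B=T(-\rho\hat\imath-\rho\hat\jmath-\tfrac32\hat k)\,Z(\theta_1)\,T(\rho\hat\jmath)\,Z(\theta_2)\,T(\rho\hat\imath)\,X(\theta_3)\,T(2\hat k)\,Y(\theta_4)\,T(-\hat\imath),$$
where the link length $\rho$ will be large. The arms are
$$f_7=B\,Z(\theta_5)Y(\theta_6)Z(\theta_7),\qquad f_8=B\,Z(\theta_5)Y(\theta_6)X(\theta_7)Z(\theta_8).\tag{7}$$
The last joint of $f_7$ is endless. All other joints of both arms are limited.

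### 5.1. The first four joints

For each position near the origin, $B$ has a closed loop of configurations along which no joint winds. Nevertheless, the direction of the fifth axis goes twice around the vertical, and it crosses every great circle.

**Lemma 11.** *For large $\rho$ and small $R>0$, there is an open set $U\subset(-\frac\pi2,\frac\pi2)^3\times(-\frac\pi2,\frac{3\pi}2)$ with real-analytic coordinates*
$$(p,\varphi)\in\{\|p\|<2R\}\times\mathbb R/4\pi\mathbb Z$$
*in which $B=(p,g(p,\varphi))$, and:*

**(a)** *$g=Z(\varphi)Y(\xi)Z(\kappa)$, for analytic functions $\xi\in(0,\pi)$ and $\kappa\in(0,2\pi)$;*

**(b)** *for each $p$, the loop $g(p,\cdot)$ has length less than $2\pi$ in $\mathcal S^3$;*

**(c)** *for each $p$ and each $b\in\mathcal S^2$, the function $\varphi\mapsto b\cdot(g\hat kg^*)$ takes both signs.*

*Proof.* Put $\psi=\theta_1+\theta_2$, so that $g=Z(\psi)X(\theta_3)Y(\theta_4)$. The position of $B$ is $p$ exactly when
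$$\cos\theta_3\,(2+\sin\theta_4)=\tfrac32+p_3\tag{8}$$
and
$$\begin{pmatrix}\cos\psi-1-\sin\theta_1\\ \cos\theta_1-1+\sin\psi\end{pmatrix}
=\frac1\rho\left[\begin{pmatrix}p_1\\p_2\end{pmatrix}+\begin{pmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{pmatrix}\begin{pmatrix}\cos\theta_4\\ \sin\theta_3(2+\sin\theta_4)\end{pmatrix}\right].\tag{9}$$

*The limiting loop.* First put $p_3=0$ and $\psi=0$. In the rectangle $(-\frac\pi2,\frac\pi2)\times(-\frac\pi2,\frac{3\pi}2)$, equation (8) defines the closed curve
$$\theta_3=\pm\arccos\frac{3}{2(2+\sin\theta_4)},\qquad-\frac\pi6\le\theta_4\le\frac{7\pi}6 .$$
It is a regular level curve, with nonvanishing tangent
$$\theta_3'=\cos\theta_3\cos\theta_4,\qquad\theta_4'=\sin\theta_3\,(2+\sin\theta_4).$$

Compare the third rows of the rotation matrices of $X(\theta_3)Y(\theta_4)$ and $Z(\varphi)Y(\xi)Z(\kappa)$. This gives
$$\sin\xi\,(\cos\kappa,\sin\kappa)=(\cos\theta_3\sin\theta_4,\ \sin\theta_3).$$
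On the curve, $\sin\theta_3$ vanishes only where $\sin\theta_4=-\frac12$. The right side therefore avoids the ray $[0,\infty)\times\{0\}$. This defines analytic functions $\xi\in(0,\pi)$ and $\kappa\in(0,2\pi)$, and then $\varphi\in\mathbb R/4\pi\mathbb Z$, satisfying (a).

The angle $\varphi$ is the azimuth of
$$c=g\hat kg^*=(\sin\theta_4,\ -\sin\theta_3\cos\theta_4,\ \cos\theta_3\cos\theta_4).$$
With $u=\sin\theta_4\in[-\frac12,1]$, differentiation gives
$$\varphi'\sin^2\xi=c_1c_2'-c_2c_1'=(2+u)\sin^2\theta_3-u\cos^2\theta_3\cos^2\theta_4 .$$
By (8), the first term on the right is at least $(2+u)(1-\cos\theta_3)=u+\frac12$. So the right side is at least $\frac12$ when $u\ge0$. It is also positive when $u<0$, because then $-u\cos^2\theta_3\cos^2\theta_4>0$. Hence $\varphi'>0$.

The azimuth equals $\pi$ modulo $2\pi$ exactly at the two points with $\theta_3=0$. So $\varphi$ increases by $4\pi$ in one circuit, and it maps the curve diffeomorphically onto $\mathbb R/4\pi\mathbb Z$.

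The total variations of $\theta_3$ and $\theta_4$ along the curve are $4\pi/3$ and $8\pi/3$. The length of the loop $g$ is thus
$$\tfrac12\oint\sqrt{\theta_3'^2+\theta_4'^2}\ <\ \tfrac12\Big(\frac{4\pi}3+\frac{8\pi}3\Big)=2\pi,$$
which is (b).

The curve $c$ passes through the five points
$$(1,0,0),\qquad\big(-\tfrac12,0,\pm\tfrac{\sqrt3}2\big),\qquad\big(0,\pm\tfrac{\sqrt7}4,\tfrac34\big).$$
The first three sum to zero. A unit vector $b$ having nonnegative products with all three is therefore $\pm\hat\jmath$, and it has a negative product with one of the last two. Applying this to $b$ and $-b$ gives (c).

*Perturbation.* For small $p_3$, the curves (8) form an analytic family of circles. The left side of (9) has invertible derivative at $(\theta_1,\psi)=0$. By the implicit function theorem and compactness, (9) has a solution $(\theta_1,\psi)$ that is analytic in $(p,\theta_3,\theta_4,1/\rho)$ and vanishes when $1/\rho=0$.

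For fixed large $\rho$, we obtain an analytic map from $\{\|p\|<2R\}\times(\text{circle})$ into $\mathbb R^4$. It is an embedding, because $p,\theta_3,\theta_4$ are smooth functions of the joint angles. Its image $U$ is open, by dimension.

As $(p,1/\rho)\to0$, the loops $g$ converge in $C^1$ to the limiting loop. Properties (a)–(c) and the inequality $\varphi'>0$ persist under small $C^1$ perturbations. For (c), this uses compactness of $\mathcal S^2$. ∎

Fix such $\rho$ and $R$, and let $W=\{\|p\|\le R\}$. On $U$, the first four joints move the tool point in all directions, while the remaining joints leave it fixed. A configuration above $U$ is therefore regular whenever three of the remaining axes are independent.

### 5.2. Seven joints with an endless roll

Put $\nu=\kappa+\theta_5$, and let
$$N_7=\{\theta:\ (\theta_1,\dots,\theta_4)\in U,\ \ -\tfrac\pi2<\nu<\tfrac{3\pi}2,\ \ 0<\theta_6<\pi\}.$$
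On this open set $|\theta_5|<5\pi/2$. All its points are regular, because $\sin\theta_6\ne0$.

**Lemma 12.** *There is a home set $H_7$ such that $(N_7,H_7)$ has the return property for $f_7$.*

*Proof.* The orientation is $Z(\varphi)Y(\xi)Z(\nu)Y(\theta_6)Z(\theta_7)$. Let $b$ be its tool axis, and put $v=R_z(-\varphi)b$. Then
$$R_y(-\xi)\,v=(\sin\theta_6\cos\nu,\ \sin\theta_6\sin\nu,\ \cos\theta_6).\tag{10}$$
Let $\Sigma_\pm=\{(0,\pm\sin t,\cos t):0\le t\le\pi\}$. For the ranges of $\nu$ and $\theta_6$ in $N_7$, the right side of (10) is a diffeomorphism onto $\mathcal S^2\setminus\Sigma_-$.

The sets $R_y(-\xi)\Sigma_+$ and $\Sigma_-$ are disjoint. Indeed, a common point would have second coordinate zero. It would then be both one of the poles $\pm\hat k$ and the image of one of them under $R_y(-\xi)$, which is impossible for $0<\xi<\pi$.

By compactness, there is $\zeta>0$ such that (10) has a unique solution $(\nu,\theta_6)$ whenever $p\in W$ and $\operatorname{dist}(v,\Sigma_+)\le\zeta$. This solution is continuous in $(p,\varphi,v)$. Once the tool axis is correct, the orientation determines $\theta_7\in\mathbb R/4\pi\mathbb Z$ uniquely and continuously.

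Let
$$H_7=\{\theta\in N_7:\ p\in W,\ v\in\Sigma_+\}.$$
This set is a continuous image of the compact set of admissible $(p,\varphi,v,\theta_7)$. Every $b$ can be rotated into $\Sigma_+$ about the vertical, so $f_7(H_7)=\mathcal W$.

Now let $\theta$ be close to $H_7$, with $p\in W$. Then $\operatorname{dist}(v,\Sigma_+)\le\zeta$. Keep the pose fixed, and turn $\varphi$ through the smallest angle that brings $v$ into $\Sigma_+$. During this motion $v_3$ is constant and $v_2$ does not decrease, so the distance from $v$ to $\Sigma_+$ does not increase. Solving (10) along the way gives a self-motion in $N_7$ that ends in $H_7$. ∎

### 5.3. Eight limited joints

Let
$$N_8=\{\theta:\ (\theta_1,\dots,\theta_4)\in U,\ \ |\theta_5|,|\theta_8|<4\pi,\ \ -\tfrac\pi2<\theta_6<\tfrac{3\pi}2,\ \ |\theta_7|<\tfrac\pi2\}.$$
The last three axes have determinant $\pm\cos\theta_7\neq0$, so all points of $N_8$ are regular.

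Identify $\mathbb C$ with the span of $1$ and $\hat k$. Write the wrist rotation as
$$y=Z(\theta_5)Y(\theta_6)X(\theta_7)Z(\theta_8)=y_1+y_2\hat\jmath,\qquad y_1,y_2\in\mathbb C .$$
Put $a_1=(\theta_5+\theta_8)/2$ and $a_2=(\theta_5-\theta_8)/2$. The limits on $\theta_5$ and $\theta_8$ then read
$$|a_1|+|a_2|<4\pi .\tag{11}$$
Multiplying out gives $y_i=z_ie^{\hat ka_i}$, where
$$z_1=\cos\tfrac{\theta_6}2\cos\tfrac{\theta_7}2-\hat k\sin\tfrac{\theta_6}2\sin\tfrac{\theta_7}2,\qquad
z_2=\sin\tfrac{\theta_6}2\cos\tfrac{\theta_7}2-\hat k\cos\tfrac{\theta_6}2\sin\tfrac{\theta_7}2 .$$
Define
$$\chi=|y_1|^2-|y_2|^2=\cos\theta_6\cos\theta_7=\hat k\cdot(y\hat ky^*).$$
Call the wrist *flat* if $\theta_7=0$ and $0<\theta_6<\pi$. The next lemma says that $a_2$ can be unwound where $\chi>0$, and $a_1$ where $\chi<0$.

**Lemma 13.** *The following motions keep $\theta_6$ and $\theta_7$ within their ranges in $N_8$.*

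1. *A path $y$ with $|\chi|<1$ can be followed by a flat wrist. Each $a_i$ is then a continuous argument of $y_i$.*
2. *Starting with $|\theta_6|,|\theta_7|<\pi/2$, a path $y$ with $\chi>0$ can be followed within this square while $a_2$ varies in any prescribed continuous way. Meanwhile $a_1$ stays within $\pi/4$ of a continuous argument of $y_1$. Whenever $y_2\ne0$ and $a_2$ is an argument of $y_2$, the wrist is flat and $a_1$ equals that argument of $y_1$.*
3. *Statement 2 holds for $\chi<0$, with the indices exchanged and $\theta_6$ replaced by $\pi-\theta_6$.*

*Proof.* For a flat wrist, $z_1=\cos(\theta_6/2)$ and $z_2=\sin(\theta_6/2)$ are positive. This gives statement 1.

For statement 2, put $u_\pm=\sin\frac{\theta_6\pm\theta_7}2$. The map $(\theta_6,\theta_7)\mapsto(u_+,u_-)$ is a homeomorphism from $\{|\theta_6|+|\theta_7|<\pi\}$ onto $(-1,1)^2$. Moreover,
$$z_2=\tfrac12(u_++u_-)-\tfrac{\hat k}2(u_+-u_-),\qquad\chi=1-u_+^2-u_-^2 .$$
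In this domain, $\chi>0$ exactly on the square $|\theta_6|,|\theta_7|<\pi/2$. So $z_2$ maps the square homeomorphically onto the disc $\{|z|^2<\frac12\}$. The positive reals in the disc correspond to flat wrists. On the square,
$$|\arg z_1|=\big|\arctan\big(\tan\tfrac{\theta_6}2\tan\tfrac{\theta_7}2\big)\big|<\tfrac\pi4 .$$
Given $y$ and $a_2$, solve $z_2=y_2e^{-\hat ka_2}$ for $(\theta_6,\theta_7)$, and put $a_1=\arg y_1-\arg z_1$. This proves statement 2.

The substitution $\theta_6\mapsto\pi-\theta_6$ exchanges $z_1$ and $z_2$, which gives statement 3. ∎

**Lemma 14.** *The set*
$$H_8=\{\theta\in N_8:\ p\in W,\ \ \theta_6=\tfrac\pi2,\ \ \theta_7=0,\ \ |a_1|,|a_2|\le\pi\}$$
*is a home set, and $(N_8,H_8)$ has the return property for $f_8$.*

*Proof.* The set $H_8$ is compact. Fix a pose $(p,r)\in\mathcal W$. To hold this pose while $\varphi$ varies, the wrist must follow $y(\varphi)=g(p,\varphi)^*r$. Along this path,
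$$\chi(\varphi)=(g\hat kg^*)\cdot(r\hat kr^*).$$
By Lemma 11(c), this analytic function takes both signs. It thus has at least one zero, and only finitely many. At a zero, a flat wrist with both $a_i$ in $[-\pi,\pi]$ gives a point of $H_8$. Hence $f_8(H_8)=\mathcal W$.

Now let $\theta$ be close to $H_8$, with pose $(p,r)\in\mathcal W$. We construct the return in three steps.

*Step 1: flatten the wrist.* On $H_8$, axes 5, 6 and 8 are orthogonal. So the pose, $\varphi$ and $\theta_7$ are local coordinates at each point of $H_8$. By compactness, if $\theta$ is close enough to $H_8$, a short self-motion in $N_8$ leads to a flat wrist with
$$|a_1|,|a_2|\le1.1\pi\qquad\text{and}\qquad\chi\ne0 .$$
Assume that $\chi>0$. The other case follows by exchanging the indices and statements 2 and 3 of Lemma 13.

*Step 2: reach a sign change of $\chi$, resetting $a_2$.* By Lemma 11(b), some point with $\chi<0$ can be reached along an arc of the loop $g$ of length less than $\pi$. Let $\varphi_0$ be the first point of this arc beyond which $\chi$ becomes negative. Up to $\varphi_0$ we have $\chi\ge0$.

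Move $\varphi$ to $\varphi_0$ as follows.

- Outside short intervals around the zeros of $\chi$, use Lemma 13(2) with $a_2$ constant.
- Before entering each such interval, stop $\varphi$ and use Lemma 13(2) to move $a_2$ monotonically to an argument of $y_2$. Choose the argument whose continuation lies in $[-\pi,\pi]$ at the zero.
- The wrist is now flat. Move through the interval by Lemma 13(1), stopping if the zero is $\varphi_0$.

If the intervals are short enough, $|a_2|\le1.1\pi$ throughout.

Since $\chi\ge0$, we have $|y_1|\ge1/\sqrt2$. The path $y$ has the same length as the path $g$. So the continuous argument of $y_1$ changes by less than $\sqrt2\,\pi<1.42\pi$, and its modulus stays below $2.52\pi$. Consequently
$$|a_1|+|a_2|\le2.52\pi+0.25\pi+1.1\pi<4\pi,$$
which is (11). We arrive at $\varphi_0$ with a flat wrist, $|a_2|\le\pi$ and $|a_1|\le2.52\pi$.

*Step 3: reset $a_1$.* Choose an integer $l$ such that $|a_1+2\pi l|\le\pi$ at this point. Move slightly past $\varphi_0$ with a flat wrist, so that $-1<\chi<0$ and neither $a_i$ changes by more than $0.05\pi$.

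With $\varphi$ fixed, use Lemma 13(3) to change $a_1$ monotonically by $2\pi l$. During this motion
$$|a_1|+|a_2|\le2.57\pi+1.05\pi+0.25\pi<4\pi .$$
At its end the wrist is flat again, and $a_2$ has regained its value. Finally, return to $\varphi_0$ with a flat wrist. There $\chi=0$, so $\theta_6=\pi/2$, and $|a_1|,|a_2|\le\pi$. The self-motion has stayed in $N_8$ and ends in $H_8$. ∎

### 5.4. The exact counts

**Theorem 15.** *Let $W$ be any closed ball of positive radius. Among manipulators that end in a roll joint, the least number of joints needed to follow $W$, in the sense of Definition 1, is*

- *seven, if the roll joint is endless;*
- *eight, if the roll joint is limited.*

*These numbers are the same whether the other joints must be limited or may be endless. They are attained by scaled and translated copies of the revolute arms (7) under the control law (5)–(6), with every limited joint confined to $(-4\pi,4\pi)$.*

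*Proof.* Corollary 5 gives the lower bounds, with no restriction on the other joints. Lemmas 12 and 14, together with Theorem 8, give the upper bounds for the ball $\{\|p\|\le R\}$, with all other joints limited. The joint ranges follow from the definitions of $N_7$ and $N_8$. Scaling the link lengths and translating the base turns this ball into any other. ∎

## 6. Conclusion

For an arm ending in a roll joint, treating the end-effector as a free body over a ball of positions has an exact price. It requires either seven joints with an endless roll, or eight joints. Wider limits, a different geometry, or endless joints elsewhere cannot rescue a seven-joint arm whose roll is limited. The two minimal arms realize the free-body model through a hysteresis law, so a pose controller designed for a rigid body can be used on them unchanged while the position stays in the ball.

The arms were chosen to admit short proofs. We have not optimized their joint ranges, their rate constants, or the size of the ball relative to their links, and we have not considered collisions. The lower bound of eight also leaves one case open: a tool point off the last axis, confined to a ball whose radius does not exceed that offset.

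## Appendix

**Theorem 16** (Ehresmann [13]). *A smooth submersion from a nonempty compact manifold without boundary to a connected manifold is a surjective, locally trivial fibre bundle.*
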